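# Selective Pairing: Matching Paired and Unpaired KernelSHAP in Every Direction for Every Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairing each sampled coalition with its complement is the standard way to reduce the variance of KernelSHAP. Covert and Lee proved that pairing shrinks the confidence ellipsoid when a matrix determined by the game is positive semidefinite. Without that condition, pairing can help in some directions and double the variance in others. We remove the condition by learning, coalition by coalition, whether to pair. The resulting estimator is exactly unbiased, runs in polynomial time and needs no information about the game. With $d$ players and $N$ evaluations, its covariance matrix lies below both the paired and the unpaired covariance, up to a remainder $\tilde O(d\|v\|_\infty^2/N^2)$. The same bound holds against the limiting covariances of the original KernelSHAP, with and without pairing. In contrast, an oracle combination of paired and unpaired runs can lose a factor of $3/2$, and so can every nonadaptive unbiased estimator. We also prove that a remainder is necessary.

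## 1 INTRODUCTION

Shapley values are widely used to attribute a model's output to its inputs. Computing them exactly takes exponentially many evaluations of a cooperative game, so they are usually estimated, often with KernelSHAP [1]. Covert and Lee [2] introduced an unbiased variant of this method and proposed evaluating coalitions in complementary pairs. Their Theorem 1 expresses the resulting change in covariance through a matrix $G_v$. If $G_v\succeq0$, the paired confidence ellipsoid lies inside the unpaired one at equal cost.

Later work has explained pairing further. Mayer and Wüthrich [3] derived the limiting covariances of the original KernelSHAP. They showed that $n$ pairs are asymptotically at least as good as $n$ single draws, which leaves a factor of two at equal cost. Fumagalli et al. [4, 5] showed that pairing filters out the even part of the game. Li, Yu and Low [6] gave an exact criterion for pairing to lower the mean squared error, and observed games on which it raises the error. Finite-sample bounds on the Euclidean error appear in [7, 8]. The adaptive estimators of [6, 9, 10] tune a surrogate or a sampling law for a scalar error criterion.

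These results tell us when to pair if a single number measures the error. They do not settle the comparison of ellipsoids, because the paired and unpaired covariance matrices can be incomparable. We show that one estimator can match both. Our contributions are:

1. An unbiased estimator whose covariance lies below those of all four estimators in [2], for every game, up to a second-order remainder (Theorem 1). For well-conditioned games this gives ellipsoid containment after $d\,\mathrm{polylog}\,d$ evaluations (Corollary 1).
2. A matrix oracle inequality for any finite list of pairing rules and control variates (Theorem 2).
3. Lower bounds of $3/2$ for oracle mixtures, for nonadaptive estimators and for guarantees without a remainder (Theorem 3).
4. A proof that the remainder in Theorem 2 is optimal, up to one logarithm, among selective pairing estimators (Theorem 4).

The construction uses tools from online learning: matrix multiplicative weights [11, 12], input-dependent expert weights [13, 14], and importance-weighted losses with forced exploration [15]. Noarov et al. [16] used input-dependent expert weights to control the variance of an adaptive experiment on finitely many subgroups at once. Here, every direction in $\mathbb R^d$ plays the role of a subgroup.

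## 2 THE SHAPLEY VALUE

We first write the Shapley value as an expectation and then record the covariances that we aim to match.

### 2.1 Sampling Representation

A game is a function $v:\{0,1\}^d\to\mathbb R$, and we assume $d\ge4$. A coalition $z$ has size $|z|$ and complement $\bar z=\mathbf 1-z$. We write

$$\Delta=v(\mathbf 1)-v(\mathbf 0),\qquad M=\max_z|v(z)|,\qquad H=\sum_{j=1}^{d-1}\frac1j,\qquad P=I-\frac{\mathbf 1\mathbf 1^T}{d},\qquad x^{\otimes2}=xx^T.$$

The even and odd parts of a scalar or vector function $f$ are $f^\pm(z)=\tfrac12(f(z)\pm f(\bar z))$.

On $\Omega=\{z:0<|z|<d\}$, the Shapley kernel distribution is

$$p(z)=\frac{d}{2H\,|z|\,(d-|z|)\binom d{|z|}}.$$

We allow any sampling law $q$ that is positive on $\Omega$ and satisfies $q(z)=q(\bar z)$. Define

$$a(z)=2H\frac{p(z)}{q(z)}Pz,\qquad Y(z)=a(z)v(z),\qquad \mu=\mathbb E_qY.$$

The vector of Shapley values is $\phi=\mu+(\Delta/d)\mathbf 1$, as one sees by comparing the coefficient of each $v(z)$ with Shapley's formula. Since $a$ is odd, $Y^+=av^-$ and $Y^-=av^+$.

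Our bounds involve the constants

$$\kappa=\|\mathbb E_q\,aa^T\|,\qquad B=\max\Big\{\max_{z\in\Omega}\|a(z)\|^2,\ d\kappa^2/4\Big\}.$$

For $q=p$ we have $\mathbb E_p\,aa^T=2HP$ and $\|Pz\|^2\le d/4$, so $B=dH^2$.

### 2.2 Four Estimators

Let $g^*(z)=v(\mathbf 0)+z^T\phi$, and define

$$\begin{aligned}
\Sigma_1&=\mathbb E_q(Y-\mu)^{\otimes2},&\qquad \Sigma_2&=2\,\mathbb E_q(Y^+-\mu)^{\otimes2},\\
\Sigma_3&=\mathbb E_q(Y-ag^*)^{\otimes2},&\Sigma_4&=2\,\mathbb E_q\big((Y-ag^*)^+\big)^{\otimes2}.
\end{aligned}$$

Take $q=p$ and a budget of $N$ evaluations. Unbiased KernelSHAP estimates $\mu$ by averaging $N$ copies of $Y$, and its paired version averages $N/2$ copies of $Y^+$. Their covariances are exactly $\Sigma_1/N$ and $\Sigma_2/N$. The original KernelSHAP and its paired version have limiting covariances $\Sigma_3/N$ and $\Sigma_4/N$ [3].

In this notation, Theorem 1 of [2] states that

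$$\Sigma_1-\Sigma_2=4H^2PG_vP,\qquad G_v=-\mathrm{Cov}\big(Zv(Z),\bar Zv(\bar Z)\big).$$

Neither estimator is always better. Even games have $\Sigma_2=0$, while odd games have $\Sigma_2=2\Sigma_1$.

## 3 SELECTIVE PAIRING APPROXIMATIONS

We now describe a family of sampling schemes, a way of combining them, and the final estimator.

### 3.1 Pairing Rules

Let $\nu$ be a law on $\Omega$ with $\nu(z)=\nu(\bar z)$. Take an even function $\pi:\Omega\to[0,1]$ and a surrogate $g:\Omega\to\mathbb R$, and put $r=Y-ag$. One *round* draws $Z\sim\nu$ and then takes one of three actions:

- With probability $1-\pi(Z)$, evaluate $Z$ and return $\xi=r(Z)$.
- With probability $\pi(Z)/2$, evaluate $Z$ and $\bar Z$ and return $\xi=r(Z)+r(\bar Z)$.
- With probability $\pi(Z)/2$, evaluate nothing and return $\xi=0$.

A round costs one evaluation on average, and $\mathbb E\xi=\mathbb E_\nu r$.

A *rule* $(s,m)$ consists of an even function $s:\Omega\to[0,1]$ and a control variate $m:\Omega\to\mathbb R^d$. Its loss is the matrix

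$$L_{s,m}=(1+s)\big((Y-m)^+\big)^{\otimes2}+(1-s)\big((Y-m)^-\big)^{\otimes2},$$

and we write $\Lambda_\nu(s,m)=\mathbb E_\nu L_{s,m}$. Given the unordered pair $\{z,\bar z\}$, the draw $Z$ is uniform on that pair. Therefore

$$\mathbb E\big[\xi^{\otimes2}\mid\{Z,\bar Z\}=\{z,\bar z\}\big]=L_{\pi,ag}(z).\tag{1}$$

The matrices $\Sigma_1,\dots,\Sigma_4$ are the values of $\Lambda_q$ at the rules $(0,\mu)$, $(1,\mu)$, $(0,ag^*)$ and $(1,ag^*)$.

A *selective pairing estimator* runs $T$ rounds, chooses $(\pi_t,g_t)$ from the past, and returns

$$\hat\mu_T=\frac1T\sum_{t=1}^T\big(\xi_t+\mathbb E_\nu[ag_t]\big).$$

Each summand has conditional mean $\mathbb E_\nu Y$. Hence $\hat\mu_T$ is unbiased for $\mathbb E_\nu Y$, and

$$T\,\mathrm{Cov}(\hat\mu_T)=\frac1T\sum_t\mathbb E\,\mathrm{Cov}(\xi_t\mid\text{past})\preceq\frac1T\sum_t\mathbb E\,\xi_t^{\otimes2}.\tag{2}$$

### 3.2 Combining Rules

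We give each rule a matrix weight $W_k$, which grows in the directions where that rule has outperformed us. Its vote at coalition $z$ is $a(z)^TW_ka(z)$.

To see why this works, consider the two rules $(0,0)$ and $(1,0)$. Their losses $L_1$ and $L_2$ are both multiples of $aa^T$. If $\pi$ is the second rule's share of the vote, then $\sum_k\mathrm{Tr}\big(W_k(L_{\pi,0}-L_k)\big)=0$ for all values of $v(z)$ and $v(\bar z)$. We can therefore keep up with both rules without predicting the game.

**Algorithm 1.** The inputs are $\nu$, a bound $R>0$, a parameter $\gamma\in(0,\frac12]$ and rules $(s_k,m_k)$ for $k=1,\dots,K$. Replace each $s_k$ by $\max(s_k,\gamma)$. Set $\eta=\gamma/(300R^2)$ and $S_k=0\in\mathbb R^{d\times d}$. In each round:

1. Set $W_k=\exp(S_k)$ and $\|x\|_k^2=x^TW_kx$. As functions of $z$, define
$$w=\sum_k\|a\|_k^2,\qquad \pi=\frac1w\sum_ks_k\|a\|_k^2.$$
2. Let $g^-(z)$ and $g^+(z)$ minimize, respectively,
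$$F_o(y)=\sum_k(1+s_k)\|ay-m_k^+\|_k^2,\qquad F_e(y)=\sum_k(1-s_k)\|ay-m_k^-\|_k^2$$
over the interval $|y|\le R/\|a(z)\|$. Take $g^+(z)=0$ if $F_e\equiv0$. Then $g^-$ is odd and $g^+$ is even. Set $g=g^-+g^+$.
3. Play one round with $(\pi,g)$. With $r_k=Y-m_k$ and all functions evaluated at $Z$, form
$$A_k=\frac{1-s_k}{1-\pi/2}\,\mathbb 1\{Z\text{ evaluated}\}\,r_k^{\otimes2},\qquad A_k'=\frac{4s_k}{\pi}\,\mathbb 1\{Z,\bar Z\text{ both evaluated}\}\,(r_k^+)^{\otimes2}.$$
4. Update $S_k\leftarrow S_k+\eta D_k$, where $D_k=(1-\gamma)\xi^{\otimes2}-A_k-A_k'$.

### 3.3 A Fixed-Budget Estimator

The final estimator obtains the rules and the bound $R$ from a pilot sample. It also enumerates the extreme coalition sizes, a standard device in implementations of KernelSHAP. Let

$$\Omega^\circ=\{z:2\le|z|\le d-2\},\qquad\theta=q(\Omega^\circ),\qquad\nu=q(\cdot\mid\Omega^\circ).$$

**Algorithm 2.** Given $N$ and $\varepsilon$, set $\gamma=\varepsilon/16$, $h=\lceil\gamma N\rceil$ and $T=N-3h$.

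1. Evaluate all coalitions of size $0$, $1$, $d-1$ or $d$.
2. Evaluate $h$ independent draws from $q$. Let $\hat\mu$ be their average of $Y$, and let $\hat M$ be their largest value of $|v|$. Write $\mathrm{clip}$ for projection onto $[-\hat M,\hat M]$, and set
$$\hat g(z)=v(\mathbf 0)+|z|\Delta/d+z^T\hat\mu,\qquad\tilde g=\mathrm{clip}(\hat g^+)+\mathrm{clip}(\hat g^-).$$
3. Run $T$ rounds of Algorithm 1 on the game $\mathrm{clip}(v)$, with $R=\hat M\sqrt B$ and the rules $(0,\hat\mu)$, $(1,\hat\mu)$, $(0,a\tilde g)$, $(1,a\tilde g)$. Let $\xi_t$ be the output of round $t$ recomputed with the *unclipped* values.
4. To enforce the budget, use $\pi=g=0$ in all rounds after the first $t$ at which rounds $1,\dots,t$ have used $t+h$ evaluations. If $\hat M=0$, use $\pi=g=0$ throughout.
5. Let $X_t$ be the average of $ag_t$ over $N$ fresh draws from $\nu$, which requires no game evaluations. Return
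$$\beta_N=\frac\Delta d\mathbf 1+\sum_{|z|\in\{1,d-1\}}q(z)Y(z)+\frac\theta T\sum_{t=1}^T(\xi_t+X_t).$$

Apart from sampling coalitions and evaluating the game, this takes $O(N)$ matrix exponentials of size $d$ and $O(N^2d^2)$ other arithmetic operations.

## 4 ESTIMATOR PROPERTIES

We now state our guarantees. The proofs are in Appendices A and B.

### 4.1 Bias and Covariance

**Theorem 1.** *Let $0<\varepsilon\le1$ and $N\ge\max\{40d/\varepsilon,\ 512\,\varepsilon^{-2}\log N\}$. For every game, $\beta_N$ uses at most $N$ evaluations and satisfies $\mathbb E\beta_N=\phi$ and $\mathbf 1^T\beta_N=\Delta$. Moreover, for all $k\in\{1,2,3,4\}$ simultaneously,*

$$\mathrm{Cov}(\beta_N)\preceq(1+\varepsilon)\,\theta\,\frac{\Sigma_k}{N}+\frac{c_0M^2B\log(4d)}{\varepsilon N^2}\,P,$$

*where $c_0=2\cdot10^4$.*

Since $\theta<1$, every linear combination $u^T\phi$ is estimated essentially as well as by the best of the four estimators *for that $u$*. This includes each Shapley value, each difference of two values and each group total. The best competitor may change with $u$.

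### 4.2 Confidence Ellipsoids

As in [2], we compare the Gaussian ellipsoids determined by the covariance matrices. For a covariance $\Gamma$ supported on $\mathbf 1^\perp$, let

$$E_\alpha(\Gamma)=\big\{\phi+\Gamma^{1/2}x:\ \|x\|^2\le\chi^2_{d-1}(\alpha)\big\},$$

where $\chi^2_{d-1}(\alpha)$ is the chi-squared quantile.

**Corollary 1.** *In Theorem 1, take $q=p$ and $\varepsilon=1/(2H)$. For every game and every $k$,*

$$\mathrm{Cov}(\beta_N)\preceq\Big(1-\frac1{2H}\Big)\frac{\Sigma_k}N+\frac{2c_0M^2dH^3\log(4d)}{N^2}P.\tag{3}$$

*Suppose also that $N\ge4c_0M^2dH^4\log(4d)/\lambda$ for some $\lambda>0$. Then, at every level $\alpha$,*

$$E_\alpha\big(\mathrm{Cov}(\beta_N)\big)\subseteq\bigcap_{k:\ \Sigma_k\succeq\lambda P}E_\alpha(\Sigma_k/N).$$

*Proof.* We have $\theta=1-d/(H(d-1))<1-1/H$ and $B=dH^2$, which gives (3). If $\Sigma_k\succeq\lambda P$, the last term of (3) is at most $\Sigma_k/(2HN)$, so $\mathrm{Cov}(\beta_N)\preceq\Sigma_k/N$. The support function of $E_\alpha(\Gamma)$ in direction $u$ increases with $u^T\Gamma u$, which gives the inclusion. ∎

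No sign condition on $G_v$ is needed, the sample size is explicit, and the containment covers the paired ellipsoid too. Enumeration serves only to absorb the factor $1+\varepsilon$ and the remainder. The simultaneous comparison comes from the next result.

### 4.3 General Rules

**Theorem 2.** *Suppose that $\|Y\|$, $\|m_k^+\|$ and $\|m_k^-\|$ are at most $R$ on $\Omega$ for all $k$. Then Algorithm 1 satisfies, for every input rule $(s_k,m_k)$,*

$$T\,\mathrm{Cov}(\hat\mu_T)\preceq\frac1T\sum_{t=1}^T\mathbb E\,\xi_t^{\otimes2}\preceq(1+4\gamma)\,\Lambda_\nu(s_k,m_k)+\frac{600R^2\log(Kd)}{\gamma T}\,I.$$

The list can include size-dependent pairing rules and surrogates fitted on separate data, such as the polynomials of [4] or the trees of [9]. The remainder grows only logarithmically with the length of the list.

## 5 LOWER BOUNDS

We next ask whether a simpler method could give the same guarantee, and whether the remainder is needed. For $q=p$, consider the requirement

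$$N\,\mathrm{Cov}(\beta)\preceq c\,\Sigma_k+\rho M^2P\qquad\text{for }k=1,2.\tag{4}$$

Paired sampling meets it with $c=2$ and $\rho=0$. By (3), $\beta_N$ meets it with $c=1$ and $\rho=O(d\log^4d/N)$, which is $o(1/d)$ at, for example, $N=d^3$.

**Theorem 3.**

*(a) Oracle mixtures. For $d\ge10$ and $c<3/2$, there is a game on which (4) with $\rho=0$ fails for every $\beta=J\bar\beta+(I-J)\check\beta$. Here $\bar\beta$ and $\check\beta$ are independent unpaired and paired runs of unbiased KernelSHAP with $N$ evaluations in total. The deterministic matrix $J$ and the budget split may depend on the game.*

*For (b) and (c), let $d\to\infty$ with $N\le d^{O(1)}$ and $c>0$ fixed. Suppose that $\beta$ uses at most $N$ evaluations, and that it is unbiased and satisfies (4) for every game.*

*(b) Adaptivity is necessary. If $\beta$ chooses its coalitions before seeing any values and $\rho=o(1/d)$, then $c\ge3/2$.*

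*(c) A remainder is necessary. If $\rho=0$, then $c\ge3/2$, even if $\beta$ is adaptive.*

Within the class of selective pairing estimators, we can also bound the size of the remainder from below.

**Theorem 4.** *Let $\nu=q$ be invariant under permutations of the players, and let $0<\varepsilon\le1/16$. Put $\omega=q\{z:q(z)\le\varepsilon/(8T)\}$ and assume $T\omega\ge d/\varepsilon^2$. Suppose that a selective pairing estimator satisfies*

$$T\,\mathrm{Cov}(\hat\mu_T)\preceq(1+\varepsilon)\Lambda_q(s,0)+\rho I$$

*for $s\in\{0,1\}$ and all games with $\|Y\|\le R$. Then $\rho\ge2^{-17}R^2/(\varepsilon T)$.*

Theorem 2 with $\gamma=\varepsilon/4$ matches this bound up to a factor $O(\log d)$. The proofs are in Appendices C and D.

## 6 DISCUSSION

The choice between paired and unpaired sampling does not have to be made once for the whole game. Making it separately for each coalition gives the smaller variance in every direction, up to a second-order remainder. Theorem 3 shows that mixing two complete runs cannot achieve this.

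Our results have several limits. We have not optimized the constant $c_0$, and we report no experiments. Corollary 1 compares ellipsoids defined by covariances, and we do not prove a central limit theorem for $\beta_N$. For the original KernelSHAP, the comparison is with its limiting covariance. Finally, Theorem 4 leaves open whether estimators outside the selective pairing class can achieve a smaller remainder.

## A PROOF OF THEOREM 2

The first inequality is (2). For the second, we show that $\Phi=\sum_k\mathrm{Tr}\exp(S_k)$ is a supermartingale. Until the final step, $s_k$ denotes the raised value, so $\pi\ge\gamma$.

Fix a round. Let $\mathbb E_0$ denote expectation given the past and the unordered pair $\{z,\bar z\}$. Write $L=L_{\pi,ag}(z)$ and $L_k=L_{s_k,m_k}(z)$, and define

$$\begin{aligned}
U&=\sum_k\mathrm{Tr}(W_kL)=w\big[(1+\pi)(v^--g^-)^2+(1-\pi)(v^+-g^+)^2\big],\\
Q&=\sum_k\mathrm{Tr}(W_kL_k)=F_o(v^-)+F_e(v^+).
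\end{aligned}$$

**Comparing the losses.** Suppose that a quadratic $F$ with leading coefficient $A\ge0$ is minimized over an interval at $y_0$. Then $F'(y_0)(y-y_0)\ge0$ on the interval, so $F(y)\ge F(y_0)+A(y-y_0)^2$ there.

The leading coefficients of $F_o$ and $F_e$ are $(1+\pi)w$ and $(1-\pi)w$. The bound $\|Y\|\le R$ puts $v^-$ and $v^+$ in the interval of step 2. Hence

$$Q-U\ge F_o(g^-)+F_e(g^+)\ge F_o(g^-)\ge0.\tag{5}$$

Now write $r_k^+=a(v^--g^-)+(ag^--m_k^+)$. Using $2s_k\le1+s_k$ and (5), we obtain

$$\sum_ks_k\|r_k^+\|_k^2\le2\pi w(v^--g^-)^2+F_o(g^-)\le2\pi U+(Q-U).\tag{6}$$

**First moment.** The coalition $Z$ is evaluated with probability $1-\pi/2$, and both coalitions are evaluated with probability $\pi/2$. Therefore

$$\mathbb E_0A_k=(1-s_k)\big[(r_k^+)^{\otimes2}+(r_k^-)^{\otimes2}\big],\qquad\mathbb E_0A_k'=2s_k(r_k^+)^{\otimes2}.$$

These two matrices sum to $L_k$. Together with (1), this gives

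$$\sum_k\mathrm{Tr}(W_k\mathbb E_0D_k)=-(\gamma U+Q-U).\tag{7}$$

**Second moment.** We have $\|\xi\|\le4R$, $\|r_k\|\le3R$ and $\|r_k^+\|\le2R$. For symmetric matrices, $(C_1+C_2+C_3)^2\preceq3\sum_iC_i^2$, because the difference is $\sum_{i<j}(C_i-C_j)^2$. Thus

$$D_k^2\preceq3R^2\Big[16\,\xi^{\otimes2}+18A_k+\frac{16}{\pi}A_k'\Big].$$

By (5), (6) and $\pi\ge\gamma$,

$$\begin{aligned}
\sum_k\mathrm{Tr}(W_k\mathbb E_0D_k^2)&\le3R^2\Big[16U+18Q+\frac{32}\pi(2\pi U+Q-U)\Big]\\
&=3R^2\Big[98U+\Big(18+\frac{32}\pi\Big)(Q-U)\Big]\\
&\le\frac{300R^2}\gamma(\gamma U+Q-U).
\end{aligned}\tag{8}$$

**The potential.** We have $\eta D_k\preceq16\eta R^2I\preceq I$, and $e^x\le1+x+x^2$ for all $x\le1$. The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{S+D}\le\mathrm{Tr}(e^Se^D)$ for symmetric $S$ and $D$. It gives

$$\mathbb E_0\Phi_{\rm new}\le\Phi+\sum_k\mathrm{Tr}\big(W_k\,\mathbb E_0[\eta D_k+\eta^2D_k^2]\big)\le\Phi,$$

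where the last step uses (7), (8) and the choice of $\eta$.

Initially $\Phi=Kd$. After $T$ rounds, Jensen's inequality gives $\mathbb E\lambda_{\max}(S_k)\le\log(Kd)$, and hence $\mathbb ES_k\preceq\log(Kd)I$. Expanding $S_k$ yields

$$(1-\gamma)\sum_t\mathbb E\,\xi_t^{\otimes2}\preceq T\,\mathbb E_\nu L_k+\frac{300R^2\log(Kd)}\gamma I.$$

Raising $s_k$ multiplies $1+s_k$ by at most $1+\gamma$ and does not increase $1-s_k$. So $\mathbb E_\nu L_k$ is at most $1+\gamma$ times $\Lambda_\nu$ of the input rule. Divide by $(1-\gamma)T$, and use $(1+\gamma)/(1-\gamma)\le1+4\gamma$ and $1/(1-\gamma)\le2$. ∎

## B PROOF OF THEOREM 1

Let $R_*=M\sqrt B$, so that $R\le R_*$. The assumptions imply

$$h\ge\gamma N\ge2d+2,\qquad T\ge(1-4\gamma)N\ge\tfrac34N,\qquad\gamma^2N\ge2\log N.$$

**Cost and bias.** Steps 1 and 2 each use at most $h$ evaluations. A round costs at most two evaluations, and exactly one when $\pi=0$. Step 4 therefore limits the rounds to $T+h$ evaluations, and the total is at most $N$.

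Given the pilot and the earlier rounds, $\xi_t$ and $X_t$ are independent, with means $\mathbb E_\nu[Y-ag_t]$ and $\mathbb E_\nu[ag_t]$. Hence $\mathbb E\beta_N=\phi$. Since $\mathbf 1^Ta=0$, we also have $\mathbf 1^T\beta_N=\Delta$. Martingale differences are uncorrelated and $\|ag_t\|\le2R_*$, so

$$T\,\mathrm{Cov}(\beta_N)\preceq\theta^2\Big[\frac1T\sum_t\mathbb E\,\xi_t^{\otimes2}+\frac{4R_*^2}NI\Big].\tag{9}$$

**Clipping and the budget rule.** Let

$$\mathcal E=\{z\in\Omega:\max(|v(z)|,|v(\bar z)|)>\hat M\}.$$

By exchangeability, the value of $|v|$ at a fresh draw from $q$ exceeds all $h$ pilot values with probability at most $1/(h+1)$. Hence $\mathbb E\,q(\mathcal E)\le2/h$.

Let $\xi_t'$ be the outputs of Algorithm 1 on $\mathrm{clip}(v)$, run with the same randomness but without the budget rule. Set $\xi_t'=0$ if $\hat M=0$. In this run, the cumulative cost minus the number of rounds is a martingale with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, it reaches $h$ with probability at most $e^{-h^2/(2T)}\le1/N$.

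We have $\xi_t=\xi_t'$ unless that event occurs or $Z_t\in\mathcal E$. Since $\|\xi_t\|\le4R_*$ always,

$$\mathbb E\,\xi_t^{\otimes2}\preceq\mathbb E\,(\xi_t')^{\otimes2}+16R_*^2\Big(\frac1N+\frac2{\theta h}\Big)I.\tag{10}$$

Let $L_k'$ be the loss of the $k$th input rule on $\mathrm{clip}(v)$. Given a pilot with $\hat M>0$, the hypotheses of Theorem 2 hold. Averaging over the pilot gives

$$\frac1T\sum_t\mathbb E\,(\xi_t')^{\otimes2}\preceq(1+4\gamma)\,\mathbb E\,\mathbb E_\nu L_k'+\frac{600R_*^2\log(4d)}{\gamma T}I.\tag{11}$$

**The pilot rules.** Let $\hat L_k$ be the losses on $v$ of the unclipped rules $(0,\hat\mu)$, $(1,\hat\mu)$, $(0,a\hat g)$ and $(1,a\hat g)$.

Outside $\mathcal E$, clipping leaves the game unchanged and $|v^\pm|\le\hat M$. Clipping $\hat g^\pm$ can then only decrease $|v^\pm-\hat g^\pm|$, so $L_k'\preceq\hat L_k$. On $\mathcal E$ we have $L_k'\preceq8R_*^2I$. Since all losses are positive semidefinite,

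$$\theta\,\mathbb E\,\mathbb E_\nu L_k'\preceq\mathbb E\,\mathbb E_q\hat L_k+\frac{16R_*^2}hI.$$

The pilot error $\hat\mu-\mu$ has mean zero and covariance $\Sigma_1/h$. Both $\Sigma_1\preceq R_*^2I$ and $\Sigma_1\preceq M^2\kappa I$ hold. For $k=1,2$, the cross terms vanish in expectation, and

$$\mathbb E\,\mathbb E_q\hat L_k\preceq\Sigma_k+\frac{2\Sigma_1}h\preceq\Sigma_k+\frac{2R_*^2}hI.$$

For $k=3,4$, the difference $\hat g(z)-g^*(z)=(Pz)^T(\hat\mu-\mu)$ is odd in $z$. It has mean zero and variance at most $M^2\kappa d/(4h)$. The cross terms vanish again, and

$$\mathbb E\,\mathbb E_q\hat L_k\preceq\Sigma_k+2\cdot\frac{M^2\kappa d}{4h}\,\mathbb E_q\,aa^T\preceq\Sigma_k+\frac{2R_*^2}hI.$$

In all four cases,

$$\theta\,\mathbb E\,\mathbb E_\nu L_k'\preceq\Sigma_k+\frac{18R_*^2}hI.\tag{12}$$

**Conclusion.** Combine (9)–(12), using $\theta\le1$, $\gamma\le1/16$, $h\ge\gamma N$ and $T\ge3N/4$:

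$$T\,\mathrm{Cov}(\beta_N)\preceq(1+4\gamma)\theta\,\Sigma_k+\frac{R_*^2}{\gamma N}\big(56+800\log(4d)\big)I.$$

Divide by $T$. Since $(1+4\gamma)/(1-4\gamma)\le1+\varepsilon$ and $\frac{64}3(56+800\log(4d))\le c_0\log(4d)$, the stated bound holds with $I$ in place of $P$. Multiplying on both sides by $P$ leaves $\mathrm{Cov}(\beta_N)$ and $\Sigma_k$ unchanged and completes the proof. ∎

## C PROOF OF THEOREM 3

### C.1 Oracle Mixtures

Let $\chi(z)=(z_5-z_6)(z_7-z_8)(z_9-z_{10})$, which is odd. For $\delta>0$, define

$$v=\mathbb 1\{z_1\ne z_2,\ z_3=z_4\}(1+\delta\chi)+\mathbb 1\{z_1=z_2,\ z_3\ne z_4\}\,\chi.$$

The even part contributes nothing to $\phi$. The odd part changes sign under each of the swaps $5\leftrightarrow6$ and $7\leftrightarrow8$, and every player is fixed by one of them. Hence $\phi=0$. Also $g^*=0$, so this game has $\Sigma_3=\Sigma_1$ and $\Sigma_4=\Sigma_2$.

The game is invariant under the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. Therefore $u=(e_1-e_2)/\sqrt2$ and $u'=(e_3-e_4)/\sqrt2$ are eigenvectors of each $\Sigma_k$. Call the eigenvalues $\sigma_k$ and $\sigma_k'$.

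Only the first term of $v$ contributes to $u^TY$, and only the second contributes to $u'^TY$. Thus

$$0<\sigma_2\le2\delta^2\sigma_1,\qquad\sigma_2'=2\sigma_1'>0.$$

Suppose that a fraction $f$ of the budget is paired, and let $j=u^TJu$. Because $u$ is an eigenvector of both covariances,

$$N\,\mathrm{Var}(u^T\beta)\ge\frac{j^2\sigma_1}{1-f}+\frac{(1-j)^2\sigma_2}f\ge\Big(\frac{1-f}{\sigma_1}+\frac f{\sigma_2}\Big)^{-1}.$$

The final bound also holds when $f\in\{0,1\}$ and only one run is used. The same argument applies to $u'$.

Now (4) with $k=2$ in direction $u$ gives $1/c\le f+2\delta^2$. With $k=1$ in direction $u'$, it gives $1/c\le1-f/2$. Hence $3/c\le2+2\delta^2$, which fails for $c<3/2$ and small $\delta$. ∎

### C.2 An Information Inequality

For (b) and (c) we average over random games, in the spirit of Godambe and Joshi [17].

Let $\Omega_0=\{z\in\Omega:p(z)\le1/(dN)\}$ and $\omega=p(\Omega_0)$. Since $p(z)\le\binom d{|z|}^{-1}$ and $N\le d^{O(1)}$, only $O(1)$ coalition sizes lie outside $\Omega_0$. Each size has mass at most $1/H$, so $\omega\to1$.

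Put $x=a/\|a\|$. Consider games with $v=b/\|a\|$ on $\Omega_0$ and $v=0$ elsewhere. Then $Y=bx$ on $\Omega_0$, and $M\le\max|b|$ because $\|a\|\ge1$. Draw $(b(z),b(\bar z))$ independently for each complementary pair, from one of two families indexed by a small $\zeta\in\mathbb R^d$:

- **Family I**, with $-1<r<1$. The outcome $(b,b')\in\{\pm1\}^2$ has probability $\frac14\big(1+rbb'+\zeta^Tx(z)(b-b')\big)$.
- **Family II**, with $0<\delta<1$ and $\ell>1$. With probability $1-\delta$, the outcome is $(b,b)$ for a uniform sign $b$. Otherwise it is $(\ell b,-\ell b)$ for a sign $b$ with mean $\zeta^Tx(z)$.

Unbiasedness gives

$$\mathbb E_\zeta\beta=j\sum_{z\in\Omega_0}p(z)x(z)x(z)^T\zeta,$$

with $j=1$ in Family I and $j=\delta\ell$ in Family II. Both families have finite support. Differentiating at $\zeta=0$ and taking the trace gives $j\omega=\mathbb E[\beta^T\Psi]$, where $\Psi$ is the score of the observed values.

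The score is a sum of martingale differences, one for each newly evaluated coalition in $\Omega_0$. Their conditional mean squared norms are:

| | first member of a pair | second member |
|---|---|---|
| Family I | $1$ | $(1+r)/(1-r)$ |
| Family II | $\delta$ | $0$ |

At $\zeta=0$, let $n_1$ and $n_2$ be the expected numbers of first and second members evaluated, so that $n_1+n_2\le N$. By Cauchy–Schwarz,

$$\mathbb E\|\beta\|^2\ge\frac{\omega^2}{n_1+n_2\frac{1+r}{1-r}}\quad\text{(I)},\qquad\mathbb E\|\beta\|^2\ge\frac{\omega^2\delta\ell^2}{n_1}\quad\text{(II)}.\tag{13}$$

For an upper bound, we use $\mathbb E\|\beta\|^2=\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(\beta\mid v)+\mathbb E\|\phi\|^2$. Let $V=\mathbb E(b^-)^2$, which equals $(1-r)/2$ in Family I and $\delta\ell^2$ in Family II. Then

$$\mathbb E\,\mathrm{Tr}\,\Sigma_1\le\mathbb E\,b(z)^2,\qquad\mathbb E\,\mathrm{Tr}\,\Sigma_2\le2V,\qquad\mathbb E\|\phi\|^2=2V\sum_{\Omega_0}p(z)^2\le\frac{2V}{dN}.$$

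In particular, Family I with $r=1-\delta$, together with (4) for $k=2$, yields

$$\frac{\omega^2N}{\delta n_1+2n_2}\le c+\frac1d+\frac{d\rho}\delta.\tag{14}$$

### C.3 Parts (b) and (c)

For (b), the numbers $n_1$ and $n_2$ do not depend on the game. For fixed $\delta$, (14) gives $2n_2/N\ge1/c-\delta-o(1)$. Family I with $r\downarrow-1$ and $k=1$ gives $\omega^2N/n_1\le c+2/d+d\rho$, so $n_1/N\ge1/c-o(1)$. Hence $1\ge3/(2c)-\delta/2$. Letting $\delta\downarrow0$ proves (b).

For (c), take $\delta=1/(dN)$. Then (14) gives $2n_2/N\ge1/c-o(1)$ under Family I. In Family II, choose $\delta\ell^2=d$. By (13) and (4) with $k=1$,

$$\omega^2N/n_1\le c(1+1/d)+2/d,$$

so $n_1/N\ge1/c-o(1)$ under Family II.

At $\zeta=0$, both families arise from one random even sign function $b$ by altering the same random set of pairs, each selected independently with probability $\delta$. With shared internal randomness, the two runs coincide with probability at least $1-N\delta=1-1/d$. Their values of $n_1$ therefore differ by at most $N/d$. Now $n_1+n_2\le N$ under Family I gives $1\ge3/(2c)$. ∎

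## D PROOF OF THEOREM 4

We hide one direction in which pairing helps and one in which it hurts.

**The random game.** Set

$$d'=d-1,\qquad\tau=16\varepsilon,\qquad q_0=\frac\varepsilon{8T},\qquad f=\frac{d'}{256\,T\omega\tau^2}\le1,\qquad\sigma=\frac{R^2f\omega}{d'}=\frac{R^2}{2^{16}T\varepsilon^2}.$$

Let $\Omega_0=\{z:q(z)\le q_0\}$ and $x=\sqrt{d'}\,a/\|a\|$. Permutation invariance gives $\mathbb E_q[xx^T\mid\Omega_0]=P$.

Draw $u,u'\sim\mathcal N(0,P/d')$ independently. For each $z$, the variables $y=u^Tx(z)$ and $y'=u'^Tx(z)$ are independent standard normals. Define

$$r(z)=\tau\,\frac{y^2-y'^2}{y^2+y'^2}.$$

Given $(u,u')$, choose $(b(z),b(\bar z))$ independently for each pair in $\Omega_0$. With probability $1-f$ both values are zero. Otherwise they are uniform signs with correlation $r(z)$. Set $v=Rb/\|a\|$ on $\Omega_0$ and $v=0$ elsewhere, so that $\|Y\|\le R$.

Polar coordinates give $\mathbb E[y^2r]=\tau/2$. Hence

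$$\mathbb E\,u^T\Lambda_q(1,0)u=\sigma(1-\tau/2),\qquad\mathbb E\,u'^T\Lambda_q(0,0)u'=\sigma.$$

Let $\Gamma=T\,\mathrm{Cov}(\hat\mu_T\mid v)$. Since $\mathbb E\|u\|^2=\mathbb E\|u'\|^2=1$, the assumed guarantee implies

$$\mathbb E[u^T\Gamma u+u'^T\Gamma u']\le\sigma(2+2\varepsilon-\tau/2)+2\rho.\tag{15}$$

**The directions cannot be learned.** Let $\mathcal F_t$ contain the randomness used to choose $(\pi_t,g_t)$, together with $Z_j$, $b(Z_j)$ and $b(\bar Z_j)$ for all $j<t$. Relative to the model with $r\equiv0$, each newly drawn pair in $\Omega_0$ contributes Kullback–Leibler divergence at most $f\tau^2$. The mutual information therefore satisfies

$$\mathcal I\big((u,u');\mathcal F_t\big)\le T\omega f\tau^2=d'/256.$$

Put $\Pi=\mathbb E_q[\pi_txx^T\mid\Omega_0]$, so that $0\preceq\Pi\preceq P$, and let $F=u^T\Pi u-u'^T\Pi u'$. Under the product of the laws of $(u,u')$ and $\mathcal F_t$, the Gaussian moment generating function gives

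$$\mathbb E\,e^{d'F/32}=\mathbb E\prod_{i=1}^{d'}\Big(1-\frac{\lambda_i(\Pi)^2}{256}\Big)^{-1/2}\le e^{d'/256},$$

where the eigenvalues are taken on $\mathbf 1^\perp$. As in [18], the Donsker–Varadhan inequality transfers this to the joint law:

$$\mathbb EF\le\frac{32}{d'}\Big(\frac{d'}{256}+\frac{d'}{256}\Big)=\frac14.\tag{16}$$

**The variance of one round.** For fixed $\pi_t$ and $u$, the variance of $u^T\xi_t$ is a nonnegative quadratic form in $v-g_t$. Given $(u,u',\mathcal F_t)$, the values on pairs not yet drawn are independent across pairs and have mean zero, and the rest of $v-g_t$ is fixed. Dropping the fixed part can only decrease the expectation of the form.

Apply (1) to the remaining part and subtract its squared mean. Doing the same for $u'$, the expected sum of the two variances is at least

$$\frac{R^2f}{d'}\,\mathbb E\sum_{z}(y^2+y'^2)\big[q(z)(1-\pi_tr)-q(z)^2(1-r)\big],$$

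where the sum runs over the $z\in\Omega_0$ whose pair has not been drawn. We bound this expected sum in three steps.

- Summed over all of $\Omega_0$, the first term has expectation $\omega(2-\tau\,\mathbb EF)\ge\omega(2-\tau/4)$, by (16).
- Removing the drawn pairs costs at most $8q_0\omega(t-1)$, because the draws are independent of $(u,u')$.
- The second term costs at most $4q_0\omega$.

Since $8q_0T=\varepsilon$, averaging over $t$ and using the equality in (2) gives

$$\mathbb E[u^T\Gamma u+u'^T\Gamma u']\ge\sigma(2-\tau/4-\varepsilon).$$

Comparison with (15) yields $2\rho\ge\sigma(\tau/4-3\varepsilon)=\sigma\varepsilon$. Hence $\rho\ge2^{-17}R^2/(\varepsilon T)$. ∎
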